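\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Storage Enforcement When the Server Reads Only Part of the File}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user gives a $k$-bit file $x$ to a server and later audits it. Husain, Ko, Rudra and Uurtamo showed that a user who remembers $O(\log k)$ bits can force the server to store $C(x)-O(\log k)$ bits, where $C(x)$ is the Kolmogorov complexity of $x$. Their honest server keeps the file unencoded, but it reads the whole file during the audit. We determine how much of this guarantee survives when the file stays unencoded and only $t$ of its bits are read. Our results concern protocols with perfect completeness and constant soundness error.

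Suppose that $t$, the user's storage $m$ and the complexity $K=C(x)$ are fixed positive powers of $k$, with $m\le t$, $m=o(K)$ and $tK\le k$. Then the largest fraction of $C(x)$ that can be enforced on all such files is, up to $o(1)$,
\[
\frac{\log m}{\log m+\log (k/(tK))}.
\]
A user with polylogarithmic storage cannot enforce any constant fraction unless $t\ge k/\polylog(k)$. For a user with $O(t\log k)$ bits we find the optimal additive loss, up to $O(\log k)$ bits and a factor $1+o(1)$ in $t$. It is given by the function in Mrs.\ Gerber's lemma.

The lower bounds allow unlimited interaction and an unrestricted user. Our protocols use a compressor, run in polynomial time if it does, and meet the bounds on files that it compresses to about $C(x)$ bits. With a halting oracle the user meets the bounds on all files. We show that in general no computable protocol can do this.
\end{abstract}

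\section{Introduction}

We study the following problem. A user sends a file $x\in\{0,1\}^k$ to a server and keeps $m$ bits for herself. Later she runs an audit, which should expose a server that has not devoted enough space to $x$. The server is free to compress, so the most she can ask for is $C(x)$ bits, the plain Kolmogorov complexity of the file. Husain, Ko, Rudra and Uurtamo~\cite{HKRU11} showed that she can have almost exactly this. For every constant $\eps>0$ they give a protocol with $m=O(\log k)$ in which a server that passes with probability $\eps$ stores $C(x)-O(\log k)$ bits.

Two features of their protocol stand out. The guarantee holds for each individual file, however compressible. Also, the honest server stores $x$ as it is, so ordinary reads are unaffected. The price is that the honest server reads all of $x$ to answer a challenge. Proofs of retrievability read much less~\cite{DVW09}, but they first encode the file. We ask how far the number $t$ of bits read can be reduced while both features are kept.

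The obvious approach is to check $t$ uniformly random positions. This locates $x$ only within a Hamming ball of relative radius $\delta\approx\ln(1/\eps)/t$, so it loses about $kh(\delta)=\Theta((k/t)\log t)$ bits, where $h$ is the binary entropy. For files of smaller complexity it guarantees nothing. For example, if $x$ has $o(k/t)$ ones, the server can answer $0$ every time. The user does see $x$ before she parts with it, and she can spend her $m$ bits on remembering where to look. We determine how much this helps.

Our first result is the trade-off between all the parameters. Let $m=k^\mu$, $t=k^\tau$ and $C(x)=k^{\kappa+o(1)}$, with constant exponents in $(0,1)$. If $\mu\le\tau$ and $\mu<\kappa$, the largest fraction of $C(x)$ that can be enforced on all such files tends to
\[
\frac{\mu}{\mu+\max(0,\,1-\tau-\kappa)}.
\]
For instance, take files of complexity $\sqrt k$ and $t=k^{1/4}$. Uniform sampling enforces nothing, $k^{1/8}$ bits of user storage enforce one third of $C(x)$, and $k^{1/4}$ bits enforce one half. Corollary~\ref{cor:fraction} gives the answer for all exponents with $\mu\ne\kappa$. At the low end, a user with polylogarithmic storage needs $t\ge k/\polylog(k)$ to enforce even one percent of $C(x)$ (Corollary~\ref{cor:small}). So the reading cost in~\cite{HKRU11} is nearly optimal for its user storage, even if one asks for a far weaker guarantee.

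Our second result is finer, and it applies when the user can remember all $t$ positions. Write $C(x)=kh(p)$. The best guarantee, as a function of $C(x)$, is
\[
k\bigl(h(p(1-\delta)+(1-p)\delta)-h(\delta)\bigr)\pm O(\log k).
\]
Here the protocol and the lower bound have values of $t$ whose ratio tends to $1$ as $t\to\infty$ (Corollary~\ref{cor:additive}).

The lower bounds in both results hold for every user, computable or not. The protocols need a qualification. They are built from a compressor, and their loss is a function of the length $L(x)$ to which it compresses the file. They are therefore optimal on files with $L(x)\approx C(x)$. They are efficient if the compressor is, and they are secure against servers with unlimited time. A user with a halting oracle can replace $L(x)$ by $C(x)$ for every file. Some such qualification is necessary. Every computable protocol has files of complexity about $kh(\delta)$ on which the server passes with $O(\log k)$ bits (Theorem~\ref{thm:noise}).

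Throughout, $\eps$ is constant and the honest server is always accepted. Unlike those of~\cite{HKRU11}, our protocols use several rounds. Appendix~\ref{app:tables} compares the results with earlier work.

\paragraph{Our techniques:}
We keep the plan of~\cite{HKRU11}. One shows that a fixed server strategy succeeds on only a short list of files, and then describes $x$ by the server's memory and an index into the list.

To bound the list, we treat the server's answers as hints to a sequential decompressor. The weight of a position is the number of bits that a wrong hint there would cost, and the user samples positions according to their weights. This raises a difficulty that does not occur in~\cite{HKRU11}. The challenges now depend on $x$, and together they may be longer than a description of $x$. We handle this by sending them one at a time \emph{from left to right}. Whether a position is sampled depends on the file only through the prefix ending there and one normalizing constant. Hence the decompressor can generate the earlier challenges by itself, and they need not be paid for.

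The main attack is on a sparse file whose ones lie inside a pseudorandom set $R$. The seed of $R$ is slightly too long for the user to remember, but it is negligible next to $C(x)$. We show that an audit reads only $O(m)$ positions of $R$, although $t$ may be much larger. So the server can keep the seed together with a Bloom filter whose false positive rate is about $1/m$.

\paragraph{Another application:}
When the file is split among $s$ servers, the protocols of~\cite{HKRU11} contact all of them. If $L(x)\ge s$ and a loss of $\gamma L(x)+O(\log k)$ is acceptable, for a constant $\gamma>0$, then contacting a constant number suffices. This holds even if all the servers collude (Corollary~\ref{cor:multi}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. A rational $\eps\in(0,1)$ is fixed and $k$ is sufficiently large. Numerical parameters of algorithms have $O(\log k)$-bit descriptions. The letter $\delta$ always denotes a multiple of $1/k$ with $0<\delta<1/2$. Constants in $O(\cdot)$ may depend on $\eps$ and on the algorithms that make up the protocol, but not on the file or the numerical parameters.

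\subsection{Verification Protocol}

\begin{definition}
Let $1\le t\le k$. In an {\em $(m,t)$-protocol} the user gives $x\in\{0,1\}^k$ to the server and keeps a state $\sigma\in\{0,1\}^m$, which is a randomized function of $x$. In the verification phase she uses $\sigma$ and fresh coins to converse with the server, and then accepts or rejects. The {\em honest server} is a deterministic algorithm that holds only $x$. It reads at most $t$ bits of $x$, possibly adaptively, and it is accepted with probability $1$.

A {\em cheating server} is a pair $(\A,y)$. Here $y$ is a string, and $\A$ is a deterministic algorithm that computes each reply from $k$, $y$ and the messages so far. All server algorithms halt. The protocol has {\em guarantee $(\eps,f)$} if for every $\A$ there is a constant $c_\A$ with the following property. Whenever $(\A,y)$ is accepted on $x$ with probability greater than $\eps$, we have $|y|\ge f(x)-c_\A$.
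\end{definition}

Communication is unrestricted, so an honest server that needs coins can get them from the user. Only the state $\sigma$ counts as user storage. The user may be an arbitrary function. We call the protocol {\em computable} if she is a halting algorithm whose random choices are uniform over finite sets. In~\cite{HKRU11} the algorithm $\A$ may depend on $x$. Such an algorithm could contain $x$, so its description has to be charged to the server, and we count it as part of $y$.

\subsection{Plain Kolmogorov Complexity and Compressors}

The complexity $C(x)$ is the length of a shortest program that prints $x$ on a fixed universal machine. Any set of $N$ strings has a member of complexity at least $\log N-1$. Conversely, if the set can be enumerated from $O(\log k)$ bits, all its members have complexity at most $\log N+O(\log k)$.

\begin{definition}
A {\em compressor} is a positive, rational-valued probability distribution $P$ on $\{0,1\}^k$ for each $k$, together with an algorithm that computes the probability of any prefix. The {\em compressed length} of $x$ is $L(x)=\lceil\log(1/P(x))\rceil$.
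\end{definition}

Arithmetic coding stores $x$ in $L(x)+1$ bits, so $C(x)\le L(x)+O(\log k)$. Averaging $P$ with the uniform distribution increases $L$ by at most one, and so we assume $L(x)\le k+1$. A basic example first picks the number of ones uniformly and then picks their positions. We call its length function $L_0$. If $x$ has $d$ ones, then $L_0(x)=kh(d/k)\pm O(\log k)$.

\subsection{Mrs.\ Gerber's Lemma}

Let $p*\delta=p(1-\delta)+(1-p)\delta$. Define $G_\delta$ on $[0,1]$ by
\[
G_\delta(h(p))=h(p)+h(\delta)-h(p*\delta),
\]
and put $G_\delta(u)=h(\delta)$ for $u\ge1$. The displayed quantity is the conditional entropy of a bit $X$ with $\Pr[X=1]=p$, given a copy of $X$ that was flipped with probability $\delta$. Hence $0\le G_\delta(u)\le\min(u,h(\delta))$. We need the following result of Wyner and Ziv.

\begin{theorem}[\cite{WZ73}]
Let $h^{-1}$ take values in $[0,1/2]$. The function $u\mapsto h(h^{-1}(u)*\delta)$ is convex on $[0,1]$.
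\end{theorem}

It follows that $G_\delta$ is concave, nondecreasing and $1$-Lipschitz on $[0,\infty)$.

\section{Weighted Sampling Result}

\subsection{The Protocol}

Fix positive integers $B\le k$ and $T$, and let $T^+=T+\lceil T^{2/3}\rceil$. Cut $x$ into $n=\lceil k/B\rceil$ consecutive blocks $x_1,\dots,x_n$ of at most $B$ bits. Let $\F$ be the smallest prime field with at least $k^7$ elements. For a block $a$ and $\beta\in\F$, let $H(a)_\beta=\sum_i a_i\beta^i$ be the polynomial hash of its bits. Two distinct blocks of equal length have equal hashes for at most a $k^{-6}$ fraction of the $\beta$.

Given positive integer weights $v=(v_1,\dots,v_n)$ with sum $V$, the audit $\Pi(x,v)$ is as follows. In the pre-processing step the user does this:
\begin{enumerate}
\item For each $j\in[n]$, draw $u_j\in[V]$ and $\beta_j\in\F$ uniformly and independently. Call $j$ {\em selected} if $u_j\le Tv_j$.
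\item If more than $T^+$ indices are selected, store only a flag, and later accept without any check.
\item Otherwise store $(j,\beta_j,H(x_j)_{\beta_j})$ for each selected $j$.
\end{enumerate}
In the verification phase she does this:
\begin{enumerate}
\item For each selected $j$ in increasing order, send $(j,\beta_j)$ and wait for the reply.
\item Accept if every reply equals the stored hash.
\end{enumerate}
The honest server reads at most $T^+B$ bits. User storage and communication are $O(T\log k)$. We will always assume that
\begin{equation}\label{eq:T}
e^{-\delta T}+T^{-1/3}+3k^{-2}\le\eps .
\end{equation}

\subsection{List Decodability}

The weights come from a decompressor that takes hints.

\begin{definition}
A {\em rule} $Q$ takes an index $j$, the blocks $x_1,\dots,x_{j-1}$ and a {\em hint} $z$, which is a block of the same length as $x_j$. It returns a positive, rational-valued distribution $Q_j(\cdot\mid z)$ on the values of block $j$. For a file $x$, put
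\[
c_j=\log\frac1{Q_j(x_j\mid x_j)},\qquad
w_j=\max_z\log\frac1{Q_j(x_j\mid z)}-c_j,\qquad
\cost(x)=\sum_{j=1}^n(c_j+\delta w_j).
\]
The {\em weights} $v(x)$ are given by $v_j=\lfloor kw_j\rfloor+1$.
\end{definition}

Note that $v_j$ depends only on $x_1,\dots,x_j$. If $\cost(x)\le k$, then $\sum_j w_j\le k/\delta\le k^2$, and so $V\le2k^3$.

\begin{theorem}\label{thm:list}
Assume~\eqref{eq:T}. Fix a rule, a number $\Delta\le k$ and a server strategy, that is, any function from sequences of challenges to $\F$. There are at most $4k^52^\Delta$ files $x$ such that $\cost(x)\le\Delta$ and the strategy passes $\Pi(x,v(x))$ with probability greater than $\eps$.
\end{theorem}

\begin{proof}
We first turn replies into hints, by the greedy argument familiar from Johnson-type bounds. Fix a block length and a function $\varphi:\F\to\F$. As long as some block $a$ satisfies $H(a)_\beta=\varphi(\beta)$ for more than $k^{-3}|\F|$ unassigned points $\beta$, take the first such $a$ and assign those points to it. This stops within $k^3$ steps. Assign the remaining points to the zero block, and let $z(\varphi,\beta)$ be the block that $\beta$ is assigned to. For every block $a$,
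\begin{equation}\label{eq:greedy}
\Pr_\beta\bigl[\varphi(\beta)=H(a)_\beta\text{ and }z(\varphi,\beta)\ne a\bigr]\le k^{-3}+k^3\cdot k^{-6}=2k^{-3}.
\end{equation}
The first term accounts for the remaining points, and the second for collisions of $a$ with the chosen blocks.

Now fix $V\in[2k^3]$ and coins $\omega=(u_j,\beta_j)_{j\in[n]}\in([V]\times\F)^n$. Let $x$ be any file, whether or not its weights sum to $V$. The blocks $x_1,\dots,x_{j-1}$ and $\omega$ determine which $i<j$ satisfy $u_i\le Tv_i$. Let $\varphi_j(\beta)$ be the reply of the strategy when it has received the challenges $(i,\beta_i)$ for these $i$, in order, and then receives $(j,\beta)$. Put $z_j=z(\varphi_j,\beta_j)$. For fixed $\omega$, the hint $z_j$ is a function of $x_1,\dots,x_{j-1}$. Therefore $\prod_jQ_j(x_j\mid z_j)$ sums to $1$ over all $x$, and
\[
\bar Q_V(x)=\mathbb E_\omega\prod_{j=1}^nQ_j(x_j\mid z_j)
\]
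is a probability distribution.

Let $x$ be one of the files to be counted, and let $V$ be the sum of its weights. Then $\omega$ is distributed as the coins of $\Pi(x,v(x))$. Let $E=\{j:z_j\ne x_j\}$. If the user accepts, at least one of the following happens.
\begin{enumerate}
\item[(a)] More than $T^+$ indices are selected.
\item[(b)] Some $j\in E$ has $\varphi_j(\beta_j)=H(x_j)_{\beta_j}$.
\item[(c)] No index in $E$ is selected, and $\sum_{j\in E}v_j>\delta V$.
\item[(d)] $\sum_{j\in E}v_j\le\delta V$.
\end{enumerate}
The number of selected indices has mean and variance at most $T$. By Chebyshev's inequality, (a) has probability at most $T^{-1/3}$. Since $\varphi_j$ is independent of $\beta_j$, inequality~\eqref{eq:greedy} bounds the probability of (b) by $2k^{-2}$.

For (c), reveal the coins in the order $\beta_1,u_1,\beta_2,u_2,\dots$. Whether $j\in E$ is known before $u_j$ is revealed. The index $j$ then escapes selection with probability $1-\min(1,Tv_j/V)\le e^{-Tv_j/V}$. By induction over $j$,
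\[
\mathbb E\prod_{j\in E}\Bigl(\mathbf 1[j\text{ is not selected}]\,e^{Tv_j/V}\Bigr)\le1 .
\]
By Markov's inequality, (c) has probability at most $e^{-\delta T}$.

It follows from~\eqref{eq:T} that (d) has probability greater than $k^{-2}$. When (d) holds, the inequalities $kw_j<v_j\le kw_j+1$ give
\[
\sum_j\log\frac1{Q_j(x_j\mid z_j)}\le\sum_jc_j+\sum_{j\in E}w_j\le\sum_jc_j+\frac{\delta V}k\le\cost(x)+1 .
\]
Hence $\bar Q_V(x)>k^{-2}2^{-\Delta-1}$. At most $2k^22^\Delta$ files satisfy this for a given $V$, and there are $2k^3$ values of $V$.
\end{proof}

\subsection{From Lists to Storage}

Call a function $\Delta(\cdot)$ {\em attainable}, for given $k$, $B$ and $\delta$, if there is a fixed algorithm that does the following. It receives the parameters, access to any positive rational distribution $P$ on $\{0,1\}^k$, and an integer $L\in[2k]$. It evaluates a rule for which $\cost(x)\le\Delta(L)$ whenever $P(x)\ge2^{-L}$.

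\begin{theorem}\label{thm:protocol}
Assume~\eqref{eq:T} and let $\Delta(\cdot)$ be attainable. There are protocols with user storage and communication $O(T\log k)$, in which the honest server reads at most $T^+B$ bits, as follows.
\begin{itemize}
\item[(i)] For every compressor, a computable protocol with guarantee $(\eps,\,C(x)-\Delta(L(x))-O(\log k))$.
\item[(ii)] For a user with a halting oracle, a protocol with guarantee $(\eps,\,C(x)-\Delta(C(x))-O(\log k))$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts we may assume that the relevant value of $\Delta$ is at most $k$, since otherwise the guarantee is empty.

(i) The user takes the rule for $P$ and $L=L(x)$, and runs $\Pi(x,v(x))$. Suppose that $(\A,y)$ passes with probability greater than $\eps$, and let $\Delta_0=\lceil\cost(x)\rceil$. The following algorithm prints $x$.
\begin{enumerate}
\item Read the parameters, $L$ and $\Delta_0$, which determine the rule.
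\item List the files $x'$ with $\cost(x')\le\Delta_0$ for which $(\A,y)$ passes $\Pi(x',v(x'))$ with probability greater than $\eps$.
\item Print the entry specified by an advice string.
\end{enumerate}
Step 2 is effective, because $\A$ halts and $k\cdot\cost(x')$ is the logarithm of a rational number. By Theorem~\ref{thm:list}, the advice can be given the fixed length $\Delta_0+\lceil\log(4k^5)\rceil$. So $C(x)\le|y|+\Delta(L(x))+O(\log k)+c_\A$.

(ii) For $v\in[2k^3]^n$, let $b(x,v)$ be the length of a shortest program that, given $k$ and the challenges, passes $\Pi(x,v)$ with probability greater than $\eps$. Failure to halt counts as rejection. With her oracle the user finds a $v$ that maximizes $b(x,v)$, and she runs $\Pi(x,v)$. Let $b$ be the maximum and let $K=C(x)$, which we may assume is positive. A pair $(\A,y)$ is a program of length $|y|+c_\A$, so it suffices to show that $b\ge K-\Delta(K)-O(\log k)$.

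Let $\mathcal B$ be the set of files $x'$ with $b(x',v)\le b$ for all $v\in[2k^3]^n$. It contains $x$, and it can be enumerated from $b$ and the parameters by running all programs in parallel. Hence $|\mathcal B|\ge2^{K-O(\log k)}$. Choose $\mathcal X\subseteq\mathcal B$ of size $\min(|\mathcal B|,2^{K-1})$. Let $P$ be the average of the uniform distributions on $\mathcal X$ and on $\{0,1\}^k$. Then $P\ge2^{-K}$ on $\mathcal X$, so some rule has cost at most $\Delta(K)$ throughout $\mathcal X$.

For $x'\in\mathcal X$, the weights $v(x')$ of this rule lie in $[2k^3]^n$. Hence some program of length at most $b$ passes $\Pi(x',v(x'))$ with probability greater than $\eps$. Complete each such program to a total strategy and apply Theorem~\ref{thm:list}. This gives
\[
2^{K-O(\log k)}\le|\mathcal X|\le2^{b+1}\cdot4k^52^{\Delta(K)},
\]
as required.
\end{proof}

\section{Cheating Server Results}

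In both attacks the server stores a short description of a string $z\in\{0,1\}^k$ and runs the honest algorithm on $z$. If $z$ agrees with $x$ at every position read in the honest conversation about $x$, then the two conversations are identical and the user accepts.

\subsection{Any User, One Noisy Copy}

The first attack flips a few random bits, as in~\cite{ADH21}. It saves space by taking the result from a codebook, as in the reverse Shannon theorem~\cite{BSST02}.

\begin{theorem}\label{thm:noise}
Let $(1-\delta)^t\ge\eps$, and consider any $(m,t)$-protocol, with $m$ unrestricted. There is an algorithm $\A$ such that the following holds for every integer $0\le L\le k$.
\begin{itemize}
\item[(i)] There are $x,y$ with $C(x)=L\pm O(\log k)$ and $|y|\le L-kG_\delta(L/k)+O(\log k)$.
\item[(ii)] If the protocol is computable, then for every integer $0\le K\le L$ there are $x,y$ with $C(x)=K\pm O(\log k)$ and $|y|\le\max(0,\,K-kG_\delta(L/k))+O(\log k)$.
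\end{itemize}
In both cases $L_0(x)=L\pm O(\log k)$, and $(\A,y)$ is accepted on $x$ with probability greater than $\eps$.
\end{theorem}

\begin{proof}
Choose $d\le k/2$ with $kh(p)=L\pm O(\log k)$, where $p=d/k$. Let $n_1=d$, $n_0=k-d$ and $e_b=\max(0,\lfloor\delta(n_b-t)\rfloor)$ for $b\in\{0,1\}$. Since $\delta t\le\ln(1/\eps)$, we have $e_b=\delta n_b-O(1)$. For $x$ with $d$ ones, a {\em neighbor} of $x$ is obtained by flipping exactly $e_1$ ones and $e_0$ zeros.

Fix a set $S$ of at most $t$ positions, and reveal a uniform neighbor on $S$ one position at a time. Suppose no flip has been seen so far and the next position holds the bit $b$. If $e_b=0$, it is not flipped. Otherwise it is flipped with probability at most
\[
\frac{e_b}{n_b-t+1}\le\delta\Bigl(1-\frac1k\Bigr)\le\delta-k^{-2}.
\]
So the neighbor agrees with $x$ on $S$ with probability at least $(1-\delta+k^{-2})^t\ge\eps(1+k^{-2})$.

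Draw a codebook of
\[
N=\left\lceil k^7\binom k{d-e_1+e_0}\Big/\left(\binom{n_1}{e_1}\binom{n_0}{e_0}\right)\right\rceil
\]
independent uniform strings with $d-e_1+e_0$ ones. For each $x$, the expected number of entries that are neighbors of $x$ is at least $k^7$. Apply the Chernoff bound, with relative deviation $\gamma=1/(4k^2)$, to this count and to the count of those entries that also agree with $x$ on $S$. Each application fails with probability $e^{-\Omega(k^3)}$, and there are at most $4^k$ pairs $(x,S)$. Also $(1-\gamma)(1+4\gamma)>1+\gamma$. So there is a codebook in which, for every $x$ and $S$, more than an $\eps$ fraction of the entries neighboring $x$ agree with $x$ on $S$. The algorithm $\A$ finds the first such codebook by exhaustive search.

The set read in the honest conversation does not depend on the entry that the cheater picks. By averaging, every $x$ with $d$ ones has an entry $z$ that is accepted with probability greater than $\eps$. The estimate $\log\binom ab=ah(b/a)\pm O(\log k)$ gives
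\[
\log N=kh(p*\delta)-kh(\delta)\pm O(\log k)=L-kG_\delta(L/k)\pm O(\log k).
\]
Here we used that changing $b$ by $O(1)$ changes $ah(b/a)$ by $O(\log k)$, and that $G_\delta$ is Lipschitz. For (i), take an $x$ of largest complexity among the strings with $d$ ones. Let $y$ hold the parameters and the index of $z$.

For (ii), acceptance probabilities can be computed. Assign each $x$ with $d$ ones to the first entry that is accepted on $x$ with probability greater than $\eps$. Sort the $N$ resulting classes by decreasing size, and list the files class by class. The first $\min(2^K,\binom kd)$ files all have complexity at most $K+O(\log k)$, and one of them, $x$, has complexity at least $K-O(\log k)$. The $i$ largest classes contain at least $i\binom kd/N$ files. So the class of $x$ has rank at most $\lceil2^KN/\binom kd\rceil$. Let $y$ hold the parameters and this rank, from which $\A$ recovers the entry.
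\end{proof}

\begin{remark}
Take $L=k$ in part (ii). For every $K\le kh(\delta)$, a computable protocol has a file of complexity $K\pm O(\log k)$ on which it enforces only $O(\log k)$ bits. Thus the oracle in Theorem~\ref{thm:protocol}(ii) cannot in general be removed.
\end{remark}

\subsection{Small User, Hidden Filter}

The previous attack ignores $m$. The next one shows what the user loses when she cannot remember all $t$ positions.

\begin{theorem}\label{thm:filter}
Consider any $(m,t)$-protocol. Let $\eta=(1-\eps)/3$ and $r=\min(t,\,m+\lceil\log(1/\eta)\rceil)$. Let $B$ be the least power of two with $B\ge11t/r$, and let $n=\lfloor k/B\rfloor$. There is an algorithm $\A$ such that for every $d\in[n]$ there are $x,y$ with
\begin{gather*}
\log\binom nd-O(\log k)\le C(x)\le\log\binom nd+O(r\log k),\\
|y|\le d\log r+O(d+r\log k),
\end{gather*}
and $(\A,y)$ is accepted on $x$ with probability greater than $\eps$.
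\end{theorem}

\begin{proof}
We first specify the file. Identify the first $nB$ positions with $[n]\times[B]$.
\begin{enumerate}
\item Fix a $d$-element set $D\subseteq[n]$ of largest complexity.
\item Draw $g:[n]\to[B]$ with uniform, $r$-wise independent values. For example, evaluate a random polynomial of degree less than $r$ over a binary field of size between $k$ and $2k$, and keep $\log B$ bits of each value. Let $R=\{(j,g(j)):j\in[n]\}$.
\item Let $x$ have ones exactly at the positions $(j,g(j))$ with $j\in D$.
\end{enumerate}
The function $g$ takes $O(r\log k)$ bits to describe. Given the parameters, $x$ determines $D$, and $(D,g)$ determines $x$. So the bounds on $C(x)$ hold for every $g$.

We claim that the honest server reads more than $r$ positions of $R$ with probability at most $\eta$, over $g$ and all the user's coins. This is trivial if $r=t$, so assume $r=m+\lceil\log(1/\eta)\rceil<t$. Fix any state $\sigma$ and the coins of the verification phase. The conversation is then a decision tree of depth at most $t$ that queries $x$ and, without loss of generality, repeats no query.

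Suppose its path meets $R$ at least $r$ times. Record the times of the first $r$ such queries and the bits they return. Every other query before the last of these lies outside $R$ and returns $0$. The record therefore determines the path up to that point. In particular it determines $r$ distinct positions that must all lie in $R$. Any $r$ given positions lie in $R$ with probability at most $B^{-r}$. Summing over records, the probability of $r$ hits is at most
\[
\binom tr2^rB^{-r}\le\Bigl(\frac{2et}{rB}\Bigr)^r\le2^{-r}.
\]
The true state depends on $x$, but it is one of $2^m$ strings. A union bound over them gives probability at most $2^{m-r}\le\eta$, which proves the claim.

The cheating server uses the filter of Carter et al.~\cite{CFGMW78}.
\begin{enumerate}
\item Let $N=\lceil dr/\eta\rceil$. Draw $\psi:[n]\to[N]$ from a universal hash family with $O(\log k)$-bit descriptions.
\item Store the parameters, $g$, $\psi$ and the set $\psi(D)$.
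\item Answer according to the string $z$ whose ones are the positions $(j,g(j))$ with $\psi(j)\in\psi(D)$.
\end{enumerate}
A subset of $[N]$ of size at most $d$ takes $\lceil d\log(eN/d)\rceil=d\log r+O(d)$ bits, which gives the bound on $|y|$.

The strings $z$ and $x$ agree outside $R$. At each position of $R$ they differ with probability at most $d/N\le\eta/r$ over $\psi$. The honest conversation is independent of $\psi$. So the cheater is accepted with probability at least $1-2\eta>\eps$ on average, and we fix $g$ and $\psi$ that do at least this well.
\end{proof}

\begin{remark}
A randomized server can mount this attack from $x$ alone. It reads off $D$ and samples $g$ from its conditional distribution given $x$. The user's state depends on $g$ only through $x$, so the joint distribution is the one analyzed above.
\end{remark}

\section{Corollaries}

We now construct two rules, one to match each attack. Both can be evaluated in polynomial time given prefix probabilities, and so can their weights. Thus the resulting protocols of Theorem~\ref{thm:protocol}(i) run in polynomial time whenever the compressor does.

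\subsection{Optimal Additive Loss}

For single bits we use Bayes' rule for a noisy hint. The prior is not the compressor's prediction. It is tuned so that the bound on the cost holds for each value of the bit, and hence for each individual file.

\begin{theorem}\label{thm:bits}
For $B=1$, the function $\Delta(L)=kG_\delta(L/k)+O(1)$ is attainable.
\end{theorem}

\begin{proof}
For $\lambda\ge0$ let $\theta(\lambda)=\max_{u\ge0}(G_\delta(u)-\lambda u)$. The concave function $G_\delta$ has a supporting line at $L/k$ with slope in $[0,1]$. Round this slope up to a positive multiple $\lambda$ of $1/k$. Since $\theta$ is nonincreasing,
\begin{equation}\label{eq:slope}
k\theta(\lambda)+\lambda L\le kG_\delta(L/k)+2 .
\end{equation}
Write $\theta=\theta(\lambda)$. Let $P_j$ be the conditional distribution of bit $j$ given the earlier bits. For a table $Q(\cdot\mid\cdot)$, the contribution of $x_j=b$ to the cost is
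\[
\Gamma_Q(b)=(1-\delta)\log\frac1{Q(b\mid b)}+\delta\max_z\log\frac1{Q(b\mid z)}.
\]
We claim that some table satisfies
\begin{equation}\label{eq:pointwise}
\Gamma_Q(b)\le\theta+\lambda\log\frac1{P_j(b)}\qquad\text{for both }b\in\{0,1\}.
\end{equation}

For $\pi\in(0,1)$, let $X$ be a bit with distribution $(\pi_0,\pi_1)=(1-\pi,\pi)$. Let $Z$ be $X$ flipped with probability $\delta$, and let $Q(b\mid z)=\Pr[X=b\mid Z=z]$. As $\delta<1/2$, the maximum in $\Gamma_Q(b)$ is attained at $z=1-b$. Hence $\sum_b\pi_b\Gamma_Q(b)$ is the conditional entropy of $X$ given $Z$, which is $G_\delta(h(\pi))$. Put $\xi_b=2^{(\theta-\Gamma_Q(b))/\lambda}$. By Jensen's inequality and the definition of $\theta$,
\[
\log(\xi_0+\xi_1)\ge\sum_b\pi_b\log\frac{\xi_b}{\pi_b}=\frac{\theta-G_\delta(h(\pi))}\lambda+h(\pi)\ge0 .
\]
As $\pi\to0$ we have $\Gamma_Q(1)\to\infty$ and $\Gamma_Q(0)\to0$, so $\xi_1/(\xi_0+\xi_1)\to0$. By symmetry this ratio tends to $1$ as $\pi\to1$. By continuity some $\pi$ makes it equal to $P_j(1)$. For that $\pi$ we have $\xi_b\ge P_j(b)$ for both $b$, which is~\eqref{eq:pointwise}.

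It remains to make the choices effective. Replace $Q(1\mid z)$ by $\lceil(k-1)Q(1\mid z)\rceil/k$, and $Q(0\mid z)$ by the complementary probability. Each entry keeps at least a $1-1/k$ fraction of its value, so $\Gamma_Q$ grows by at most $2/k$. The algorithm therefore proceeds as follows.
\begin{enumerate}
\item Among $\lambda\in\{1/k,\dots,1\}$, minimize the left side of~\eqref{eq:slope} to within $1$.
\item For the given prefix, consider the fewer than $k^2$ tables whose entries are positive multiples of $1/k$. Minimize $\max_b\bigl(\Gamma_Q(b)-\lambda\log(1/P_j(b))\bigr)$ over them, to within $1/k$.
\end{enumerate}
Both steps take polynomial time, since $\theta(\lambda)$ can be approximated on a polynomially fine grid of values of $\pi$. The claim~\eqref{eq:pointwise} holds for whichever $\lambda>0$ is chosen. Summing over $j$, every $x$ with $P(x)\ge2^{-L}$ has $\cost(x)\le k\theta+\lambda L+3\le kG_\delta(L/k)+6$.
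\end{proof}

\begin{corollary}\label{cor:additive}
Let $\delta=\delta(k)\to0$ and $t^*=\ln(1/\eps)/\delta$. For every compressor there is a computable $(O(t^*\log k),(1+o(1))t^*)$-protocol with guarantee $(\eps,f)$, where
\[
f(x)=C(x)-kG_\delta(L(x)/k)-O(\log k).
\]
A user with a halting oracle can replace $L(x)$ by $C(x)$.

Conversely, let $t\le(1-\delta)t^*$ and let $m$ be arbitrary. At every value of $C(x)$, each $(m,t)$-protocol has a file on which it enforces at most $C(x)-kG_\delta(C(x)/k)+O(\log k)$ bits. At every pair of values $C(x)\le L_0(x)$, each computable $(m,t)$-protocol has a file on which it enforces at most $\max(0,C(x)-kG_\delta(L_0(x)/k))+O(\log k)$ bits. The values are prescribed to within $O(\log k)$.
\end{corollary}

\begin{proof}
The least $T$ satisfying~\eqref{eq:T} has $T^+=(1+o(1))t^*$. Apply Theorems~\ref{thm:protocol} and~\ref{thm:bits}. For the converse, $(1-\delta)^t\ge e^{-t\delta/(1-\delta)}\ge\eps$, so Theorem~\ref{thm:noise} applies.
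\end{proof}

\subsection{Optimal Fraction}

A user with little storage should point at a few long blocks. This calls for a rule whose cost bound depends on the number of blocks and not on their length.

\begin{theorem}\label{thm:blocks}
Let the file have $n$ blocks, and let $M\ge2$ be an integer with $M\delta\le1$. Put
\[
\lambda=\frac{\log(M\delta n/L)}{\log(n/L)}\quad\text{if }M\delta n>L,\qquad\lambda=0\quad\text{otherwise}.
\]
Then $\Delta(L)=\bigl(\lambda+\frac{7\log M}M\bigr)L$ is attainable.
\end{theorem}

\begin{proof}
Let $P_j$ be the conditional distribution of block $j$ given the earlier blocks. Call a value $a$ {\em likely} if $P_j(a)>1/2$. There is at most one likely value, and it can be found by following the more probable bit at each step. Let $p=1-P_j(a)$ if a likely $a$ exists, and $p=1/2$ otherwise. Define
\[
\rho=\min\Bigl(1-\frac1M,\ \frac{p+L/n}{M\delta}\Bigr),\qquad
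Q_j(a\mid z)=(1-\rho_z)P_j(a)+\rho_z\mathbf 1[a=z],
\]
where $\rho_z=1-1/M$ if $z$ is likely and $\rho_z=\rho$ otherwise. For fixed $a$, the probability $Q_j(a\mid z)$ takes at most three values, so $w_j$ is easy to compute.

Write $\ell=\log(1/P_j(x_j))$ and $\zeta=(\log M)/M$. We show that
\begin{equation}\label{eq:block}
c_j+\delta w_j\le(\lambda+5\zeta)\ell+2\zeta L/n .
\end{equation}
If $P(x)\ge2^{-L}$, the values of $\ell$ sum to at most $L$, so the theorem follows. We use the inequality $\log\frac1{1-u}\le2u$ for $0\le u\le1/2$.

Suppose first that $x_j$ is likely. Then $p\le\ell$ and $Q_j(x_j\mid x_j)=1-p/M$, so $c_j\le2\ell/M$. Every wrong hint has $\rho_z=\rho$. By convexity of $\log\frac1{1-u}$ on $[0,1-1/M]$,
\[
w_j\le\ell+\log\frac1{1-\rho}\le\ell+2\rho\log M .
\]
Now $\delta\le1/M$ and $\delta\rho\le(\ell+L/n)/M$. Hence $c_j+\delta w_j\le3\ell/M+2\zeta(\ell+L/n)$, which gives~\eqref{eq:block}.

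Suppose next that $x_j$ is not likely. Then $P_j(x_j)\le p$ and $\ell\ge1$. We have $w_j\le\ell+\log M$, so $\delta w_j\le2\zeta\ell$. Also $c_j\le\log(1/\rho)$. If $\rho=1-1/M$, this is at most $2/M\le2\zeta\ell$, and we are done. Otherwise $p+L/n<M\delta\le1$, and in particular $M\delta n>L$. The number $\phi=\log\frac1{p+L/n}$ is then positive, and it is at most both $\ell$ and $\log(n/L)$. Therefore
\[
c_j\le\phi\Bigl(1-\frac{\log(1/(M\delta))}\phi\Bigr)\le\ell\Bigl(1-\frac{\log(1/(M\delta))}{\log(n/L)}\Bigr)=\lambda\ell ,
\]
and~\eqref{eq:block} holds again.
\end{proof}

\begin{corollary}\label{cor:fraction}
Fix rational $\kappa,\mu,\tau\in(0,1)$ with $\mu\ne\kappa$, and let $m=\lfloor k^\mu\rfloor$ and $t=\lfloor k^\tau\rfloor$. Put
\[
\nu=\begin{cases}\min(\mu,\tau)&\text{if }\mu<\kappa,\\ \tau&\text{if }\mu>\kappa,\end{cases}
\qquad\qquad
\alpha=\frac\nu{\nu+\max(0,\,1-\tau-\kappa)} .
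\]
\begin{itemize}
\item[(i)] For every compressor there is a computable $(m,t)$-protocol with guarantee $(\eps,f)$, where $f(x)=C(x)-(1-\alpha+o(1))L(x)$ on files with $L(x)=k^{\kappa+o(1)}$. A user with a halting oracle achieves $f(x)=(\alpha-o(1))C(x)$ on all files with $C(x)=k^{\kappa+o(1)}$.
\item[(ii)] Every $(m,t)$-protocol has files with $C(x)=k^{\kappa+o(1)}$ on which a fixed cheating algorithm stores at most $(\alpha+o(1))C(x)$ bits and is accepted with probability greater than $\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take
\[
T=\lfloor k^\nu/\log^2k\rfloor,\qquad B=\lfloor k^{\tau-\nu}\rfloor,\qquad
\delta=\frac{\lceil k\ln(2/\eps)/T\rceil}k,\qquad M=\lceil\log k\rceil .
\]
Then~\eqref{eq:T} holds, $M\delta\le1$ and $T^+B\le t$. For $L=k^{\kappa+o(1)}$ we have
\[
M\delta n/L=k^{1-\tau-\kappa+o(1)},\qquad n/L=k^{1-\tau-\kappa+\nu+o(1)} .
\]
So Theorem~\ref{thm:blocks} gives $\Delta(L)=(1-\alpha+o(1))L$, and Theorem~\ref{thm:protocol} gives both guarantees. The user stores $o(k^\nu)$ bits, which fits if $\nu\le\mu$.

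If $\nu>\mu$, then $\mu>\kappa$. In that case the user stores the arithmetic code of $x$ or, with the oracle, a shortest program for $x$. She runs the pre-processing step of $\Pi$ at the start of the audit. On files whose description does not fit, she simply accepts.

(ii) If $\tau+\kappa\ge1$, then $\alpha=1$. Take an incompressible string of length $\lceil k^\kappa\rceil$ padded with zeros, and let the server drop the padding. From now on assume $\tau+\kappa<1$.

If $\mu<\kappa$, apply Theorem~\ref{thm:filter} with $d=\lceil k^\kappa\rceil$. Here $r=\Theta(k^\nu)$ and $n=\Theta(k^{1-\tau+\nu})$, so $r\log k=o(d)$ and $d=o(n)$. We get
\[
C(x)=(1-\tau-\kappa+\nu+o(1))\,d\log k,\qquad|y|\le(\nu+o(1))\,d\log k .
\]

If $\mu>\kappa$, then $\alpha=\tau/(1-\kappa)$. Apply Theorem~\ref{thm:noise}(i) with $L=\lceil k^\kappa\rceil$ and the largest admissible $\delta$, which is $\Theta(k^{-\tau})$. Let $p=h^{-1}(L/k)=k^{\kappa-1+o(1)}$, so that $L\ge kp\log(1/p)$. By concavity of $h$,
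\[
L-kG_\delta(L/k)=k\bigl(h(p*\delta)-h(\delta)\bigr)\le kp\log\frac1\delta\le L\,\frac{\log(1/\delta)}{\log(1/p)}=(\alpha+o(1))L .\qedhere
\]
\end{proof}

\begin{remark}
The files in part (ii) are not hard merely because the user cannot compress them. The distribution from which each is drawn, with $D$ uniform in Theorem~\ref{thm:filter}, gives a compressor with $L(x)=(1+o(1))C(x)$ once it is averaged with the uniform distribution.
\end{remark}

We now return to the amount of user storage in~\cite{HKRU11}.

\begin{corollary}\label{cor:small}
Let $\gamma>0$ be constant and $m\le\polylog(k)$. An $(m,t)$-protocol with guarantee $(\eps,\,\gamma C(x)-\polylog(k))$ has $t\ge k/\polylog(k)$, even if the user is not computable.
\end{corollary}

\begin{proof}
Use the notation of Theorem~\ref{thm:filter}. Let $d$ be polylogarithmic and larger than both $r\log k$ and the additive term in the guarantee. If $n\ge d$, the theorem and the guarantee give $\gamma d\log(n/d)\le d\log r+O(d)$, that is, $n\le d\cdot O(r)^{1/\gamma}$. So $n$ is polylogarithmic whether or not $n\ge d$. Finally, $n+1>k/B>k/(22t)$.
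\end{proof}

\subsection{Multiple Remote Parties}

Suppose that $x$ is split into $s$ equal parts, one for each server. We let all the servers collude, so that together they act as one cheating server $(\A,y)$.

\begin{corollary}\label{cor:multi}
For every constant $\gamma\in(0,1)$ and every compressor, there is a computable protocol that contacts $O(1)$ of the $s$ servers and has user storage and total communication $O(\log k)$. On files with $L(x)\ge s$, it has guarantee $(\eps,\,C(x)-\gamma L(x)-O(\log k))$. The constants depend on $\gamma$ but not on $s$.
\end{corollary}

\begin{proof}
Let the blocks be the parts, so that $n=s$. Choose a constant $M\ge3$ with $7(\log M)/M\le\gamma$, and let $\delta=\lfloor k/M\rfloor/k$. A constant $T$ satisfies~\eqref{eq:T}. Since $M\delta n\le s\le L(x)$, we have $\lambda=0$ in Theorem~\ref{thm:blocks}. Apply Theorem~\ref{thm:protocol}(i), sending each challenge to the server that holds the selected block.
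\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH21}
G.~Anthoine, J.-G. Dumas, M.~Hanling, M.~de~Jonghe, A.~Maignan, C.~Pernet, and D.~S. Roche.
\newblock Dynamic proofs of retrievability with low server storage.
\newblock arXiv:2007.12556, version of June 2021.

\bibitem{ABC07}
G.~Ateniese, R.~Burns, R.~Curtmola, J.~Herring, L.~Kissner, Z.~Peterson, and D.~Song.
\newblock Provable data possession at untrusted stores.
\newblock In {\em ACM CCS}, pages 598--609, 2007.

\bibitem{BSST02}
C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal.
\newblock Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem.
\newblock {\em IEEE Transactions on Information Theory}, 48(10), 2002.

\bibitem{Bloom70}
B.~H. Bloom.
\newblock Space/time trade-offs in hash coding with allowable errors.
\newblock {\em Communications of the ACM}, 13(7), 1970.

\bibitem{CFGMW78}
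L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman.
\newblock Exact and approximate membership testers.
\newblock In {\em STOC}, 1978.

\bibitem{DVW09}
Y.~Dodis, S.~P. Vadhan, and D.~Wichs.
\newblock Proofs of retrievability via hardness amplification.
\newblock In {\em TCC}, pages 109--127, 2009.

\bibitem{GL26}
A.~Guo and J.~Li.
\newblock Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing.
\newblock arXiv:2602.00906, 2026.

\bibitem{HKRU11}
M.~I. Husain, S.~Ko, A.~Rudra, and S.~Uurtamo.
\newblock Storage enforcement with Kolmogorov complexity and list decoding.
\newblock arXiv:1104.3025, 2011.

\bibitem{HKRU12}
M.~I. Husain, S.~Ko, A.~Rudra, and S.~Uurtamo.
\newblock Almost universal hash families are also storage enforcing.
\newblock arXiv:1205.1462, 2012.

\bibitem{LY94}
R.~J. Lipton and N.~E. Young.
\newblock Simple strategies for large zero-sum games with applications to complexity theory.
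\newblock In {\em STOC}, 1994. arXiv:cs/0205035.

\bibitem{NR09}
M.~Naor and G.~N. Rothblum.
\newblock The complexity of online memory checking.
\newblock {\em Journal of the ACM}, 56(1), 2009.

\bibitem{PSU12}
M.~B. Paterson, D.~R. Stinson, and J.~Upadhyay.
\newblock A coding theory foundation for the analysis of general unconditionally secure proof-of-retrievability schemes for cloud storage.
\newblock arXiv:1210.7756, 2012.

\bibitem{PS18}
G.~Posobin and A.~Shen.
\newblock Random noise increases Kolmogorov complexity and Hausdorff dimension.
\newblock arXiv:1808.04626, 2018.

\bibitem{WZ73}
A.~D. Wyner and J.~Ziv.
\newblock A theorem on the entropy of certain binary sequences and applications: Part~I.
\newblock {\em IEEE Transactions on Information Theory}, 19(6), 1973.

\end{thebibliography}

\appendix

\section{Tables and Related Work}
\label{app:tables}

\begin{table}[htbp]
\centering
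\caption{Audits of an unencoded file with constant $\eps$. Additive $O(\log k)$ terms and factors $1+o(1)$ are omitted, and $\delta\approx\ln(1/\eps)/t$. The last row assumes $L(x)=k^{\kappa+o(1)}$ and $\mu\ne\kappa$. In the last two rows a halting oracle replaces $L(x)$ by $C(x)$.}
\medskip
\begin{tabular}{llll}
\toprule
Protocol & Bits read & User storage & Enforced storage\\
\midrule
Hashing~\cite{HKRU11,HKRU12} & $k$ & $O(\log k)$ & $C(x)$\\
Uniform sampling & $t$ & $O(t\log k)$ & $C(x)-kh(\delta)$\\
Corollary~\ref{cor:additive} & $t$ & $O(t\log k)$ & $C(x)-kG_\delta(L(x)/k)$\\
Corollary~\ref{cor:fraction} & $k^\tau$ & $k^\mu$ & $C(x)-(1-\alpha+o(1))L(x)$\\
\bottomrule
\end{tabular}
\end{table}

The earlier work falls into two groups. The first concerns \emph{storage audits}. The follow-up~\cite{HKRU12} extends~\cite{HKRU11} to all almost universal hash families, without a bound on the bits read. Spot checks go back at least to~\cite{ABC07,NR09}. Dodis, Vadhan and Wichs~\cite{DVW09} analyze them by approximate list decoding, and remove the remaining errors by encoding the file. Naor and Rothblum~\cite{NR09} and Paterson, Stinson and Upadhyay~\cite{PSU12} prove lower bounds on the user's storage for authenticators and for keyed proofs of retrievability.

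The closest lower bound we know is that of Anthoine et al.~\cite[Theorem~5]{ADH21}. A proof of retrievability whose audit takes $t\le k/4$ steps needs at least $(k\log t)/(12t)$ bits of storage beyond the file. Their theorem allows encoded files and concerns exact recovery, so it is not a special case of ours. It has the same order as the loss $kh(\delta)$ for incompressible files, and we claim no novelty for that order. It does not address compressible files, the sharp constant, or the enforceable fraction.

The second group concerns \emph{approximate representations of strings}. Choosing test positions that depend on the object tested is the idea behind the anti-checkers of Lipton and Young~\cite{LY94}. For a truth table of length $k$, they give a distribution of positions that is hard for circuits smaller than the optimal one by a factor $O(\log k)$. There each position is answered separately, and the tester's memory is not a parameter. Corollary~\ref{cor:fraction} finds the exact factor in the storage setting, where the server sees the earlier challenges and the user's memory is limited.

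Approximate membership filters are due to Bloom~\cite{Bloom70} and Carter et al.~\cite{CFGMW78}. Guo and Li~\cite{GL26} give a rate-distortion theory of such filters with two-sided error. These works treat sparse sets. Corollary~\ref{cor:additive} shows that, against the best audit, no file is easier to fake than a sparse one of the same complexity, within the accuracy stated there.

Finally, Posobin and Shen~\cite{PS18} prove a Kolmogorov complexity version of Mrs.\ Gerber's lemma. Their passage from set sizes to complexity by enumeration is the standard one, and we use it in Theorem~\ref{thm:protocol}(ii). In their theorem the noise is independent and the error term is $O(\sqrt k\log^{3/2}k)$. Here the errors are chosen adaptively by the server, which is why we need weights and Theorem~\ref{thm:list}.

\end{document}
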